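# Best variance exponents of Gaussian copula importance sampling for rare events caused by big jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Kang and Kim (2024) estimate a tail probability $l$ by sampling from beta marginals joined by a Gaussian copula. We study the smallest power of $\log(1/l)$ that the relative variance can have in this family, as $l\to0$ in fixed dimension $d$. We assume that the nominal copula density is bounded above and away from zero, and that the event is caused by a large total cumulative hazard on one of several coordinate sets of equal size. The best exponent then lies between $\Gamma-2$ and $2\Gamma+1$, where $\Gamma$ is the $\gamma_2$ factorization norm of the sign matrix of these sets. Both coefficients of $\Gamma$ are sharp, and the worst case is $1+\sqrt d+O(d^{-1/2})$. For sums of i.i.d. Pareto, lognormal or heavy-tailed Weibull variables we find the exponent exactly. It is below $2+\sqrt5$ for every $d$, whereas independent hazard rate twisting has exponent $d$. For these sums with $d\ge4$, the exact-expectation version of the published fitting rule gives infinite variance at all large thresholds.

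**Keywords:** importance sampling, Gaussian copula, hazard rate twisting, factorization norm, rare event simulation

## 1. Introduction

The number of samples that importance sampling needs for a given relative mean squared error is proportional to its relative variance. For many estimators of a small probability $l$, this variance grows like a power of $\log(1/l)$. All such estimators are logarithmically efficient, so it is the exponent that distinguishes them.

Juneja and Shahabuddin (2002) introduced hazard rate twisting for sums of heavy-tailed variables. It is an instance of the transform likelihood ratio method of Kroese and Rubinstein (2004). Asmussen *et al.* (2005) and Chan *et al.* (2011) studied the choice of its parameters. With $d$ i.i.d. summands twisted independently, the exponent is $d$. Ben Rached *et al.* (2015) reduce the variance by twisting only the heaviest summands, which makes no change in the i.i.d. case. For regularly varying summands, estimators of other kinds have bounded relative error (Asmussen and Kroese, 2006; Dupuis *et al.*, 2007).

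Park *et al.* (2024) joined the twisted marginals by a Gaussian copula. They fit the marginals first and the correlation matrix second. Their theory concerns termination of the fitting procedure and gives no variance rate. Other samplers for copula models are analyzed by Arbenz *et al.* (2014) and Cheng *et al.* (2025). Beh and Morio (2026) use nonparametric copula proposals for independent inputs. We know of no earlier result on the best exponent in the family of Park *et al.*

In this paper, we determine how much that family can achieve when the nominal copula density is bounded above and away from zero, and the event can be caused by any member of a system $\mathcal S$ of $k$-element sets of coordinates. The precise assumption is (2.1). Independent twisting then has exponent $d-k+1$. The best exponent in the whole family has the order of a factorization norm $\Gamma$ of $\mathcal S$, which is at most $\sqrt d$ (Theorem 3). Consequently, it equals the hereditary discrepancy of $\mathcal S$ up to logarithmic factors in $|\mathcal S|$. When $\mathcal S$ contains all $k$-element sets, we obtain the exponent in closed form (Theorem 4). This covers heavy-tailed sums, for which correlating the independent inputs makes the exponent bounded in $d$.

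Our construction twists the marginals far beyond their cross entropy values. This is necessary: if the marginals are fitted first, no correlation matrix gives an exponent below $1+(\Gamma-1)^2/4$.

Several ingredients come from earlier work. Quadratic forms are known to govern the corners of a Gaussian copula (Hashorva and Hüsler, 2003; Tankov, 2016). Keeping a Gaussian proposal covariance above half the nominal one is a standard way to ensure finite variance; see Lorek *et al.* (2026). The ellipsoids behind the $\gamma_2$ norm were used to design correlated Gaussian noise in differential privacy by Nikolov *et al.* (2013). The relation of this norm to discrepancy is due to Matoušek *et al.* (2020).

Section 2 describes the model and the sampler. Section 3 proves the bounds, Section 4 tabulates the exponents, and Section 5 concludes.

## 2. Method

### 2.1. Problem statement

Let $\boldsymbol X=(X_1,\ldots,X_d)$, $d\ge2$, have marginal cdfs $F_i$ that are continuous and strictly increasing on their supporting intervals. We want to estimate $l=\Pr\{L(\boldsymbol X)>\gamma\}$. Throughout, the copula density $c_0$ of $\boldsymbol X$ is bounded above and away from zero. Independent components satisfy this assumption.

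The cumulative hazards $Y_i=-\log(1-F_i(X_i))$ are standard exponential variables. Write $[d]=\{1,\ldots,d\}$ and $y_S=\sum_{i\in S}y_i$. The pdf $f(y)$ of $\boldsymbol Y$ is within constant factors of $e^{-y_{[d]}}$, and $l=\Pr\{\boldsymbol Y\in A\}$ for a set $A=A(\gamma)\subset(0,\infty)^d$.

Let $1\le k\le d-1$, and let $\mathcal S$ be a family of $k$-element sets whose union is $[d]$. Put $T(y)=\max_{S\in\mathcal S}y_S$. We assume that there are constants $c\ge0$ and $0\le\eta<1$, and levels $\lambda=\lambda(\gamma)\to\infty$, such that

$$
\{T(y)>\lambda+c\}\subset A\subset\{(1-\eta)T(y)+\eta y_{[d]}>\lambda-c\}. \tag{2.1}
$$

We call $\mathcal S$ the *jump system*. Limits are taken as $\gamma\to\infty$ with the model fixed, and $C$ denotes constants independent of $\gamma$.

**Example 1 (heavy-tailed sums).** Let $L(x)=\sum_ix_i$, with nonnegative summands having a common cdf $F$. Put $H=-\log(1-F)$. Suppose that $H(x)/x^\eta$ is nonincreasing for $x\ge x_0>0$, for some $0<\eta<1$. This holds for Pareto and lognormal laws, and for Weibull laws with shape below one.

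Then (2.1) holds with the singletons as $\mathcal S$ and $\lambda=H(\gamma)$. The first inclusion is clear. For the second, let $x_i'=\max(x_i,x_0)$, $y_i'=H(x_i')$ and $s=\sum_ix_i'$. Since $y_i'\ge H(s)(x_i'/s)^\eta$, on the event we have

$$
\lambda<H(s)\le\|y'\|_{1/\eta}\le\|y'\|_1^\eta\|y'\|_\infty^{1-\eta}\le\eta\|y'\|_1+(1-\eta)\|y'\|_\infty .
$$

It remains to use $y_i'\le y_i+H(x_0)$.

**Example 2 (arbitrary systems).** For standard exponential marginals, $L=T$ satisfies (2.1) with $\lambda=\gamma$. This includes longest paths in layered networks and maxima of moving sums. A strictly increasing loss with the same jump system is $L(x)=\sum_{S\in\mathcal S}\prod_{i\in S}x_i$, with $\Pr\{X_i>x\}=x^{-\alpha}$ for $x\ge1$. Here $e^{T/\alpha}\le L\le|\mathcal S|e^{T/\alpha}$, and $\lambda=\alpha\log\gamma$.

### 2.2. Inverse transform likelihood ratio method

The family of Park *et al.* (2024) has parameters $\psi\in(0,\infty)^d$ and a positive definite correlation matrix $R$. In our coordinates, its beta marginals become exponential laws with means $\psi_i$. One draws $\boldsymbol Z\sim N(0,R)$ and sets $Y_i=-\psi_i\log(1-\Phi(Z_i))$. With $Q=R^{-1}$ and $z_i=\Phi^{-1}(1-e^{-y_i/\psi_i})$, the sampling pdf is

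$$
g(y)=(\det R)^{-1/2}\exp\left\{-\tfrac12z^T(Q-I)z\right\}\prod_{i=1}^d\psi_i^{-1}e^{-y_i/\psi_i}. \tag{2.2}
$$

The relative variance of one sample is $M(\psi,R)-1$, where

$$
M(\psi,R)=l^{-2}\int_A\frac{f(y)^2}{g(y)}\,dy .
$$

We will see that $\lambda\sim\log(1/l)$. Let $\kappa_-$ and $\kappa_+$ be the lower and upper limits of

$$
\frac{\log\inf_{\psi,R}M(\psi,R)}{\log\lambda}. \tag{2.3}
$$

Thus the parameters may depend on the threshold in any way.

Fitting the marginals by cross entropy gives $\psi_i=E[Y_i\mid\boldsymbol Y\in A]$. Since $\Pr\{Y_i>t\mid\boldsymbol Y\in A\}\le\min(1,e^{-t}/l)$, these values satisfy $\psi_i\le1+\log(1/l)\le2\lambda$ for large $\gamma$. Let $\kappa^\circ_\pm$ be the lower and upper limits of (2.3) under the restriction $\max_i\psi_i\le2\lambda$. We omit the subscript when the two limits agree.

### 2.3. The factorization norm

For a real matrix $W$, the norm $\gamma_2(W)$ is the minimum, over factorizations $W=BV$, of the largest Euclidean row length of $B$ times the largest Euclidean column length of $V$. Theorem 9 of Lee *et al.* (2008) states that

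$$
\gamma_2(W)=\max_{\pi,\mu}\left\|\operatorname{diag}(\pi)^{1/2}W\operatorname{diag}(\mu)^{1/2}\right\|_*, \tag{2.4}
$$

where $\pi,\mu$ are probability vectors and $\|\cdot\|_*$ is the sum of the singular values.

Let $\xi_S\in\mathbb R^d$ equal $-1$ on $S$ and $1$ elsewhere. Let $\Xi$ have the columns $\xi_S$, $S\in\mathcal S$, and define

$$
\Gamma=\gamma_2(\Xi)\in[1,\sqrt d].
$$

Appending columns to an optimal left factor if necessary, we can write $\xi_S=Bv_S$, where $B$ has unit rows and $|v_S|\le\Gamma$.

### 2.4. The proposed scheme

For $0<\delta\le1$ and $1<p<2$, we use

$$
\psi_i=\lambda^{(\delta+1/\delta)^2/4},\qquad R=\frac1pI+\left(1-\frac1p\right)\frac{\mathbf 1\mathbf 1^T+BB^T}{2}. \tag{2.5}
$$

To analyze this and all other choices, for $b\in\mathbb R^d$ we define

$$
a_i=\sqrt{1+(b_i)_+^2},\qquad w_{S,i}=\begin{cases}b_i,&i\in S,\\ a_i,&i\notin S,\end{cases}\qquad q(b,R)=\max_{S\in\mathcal S}w_S^TR^{-1}w_S,
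$$

where $x_+=\max(x,0)$. The marginals in (2.5) are $\psi_i=\lambda^{a_i^2}$ with $b_i=(1/\delta-\delta)/2$. For this choice,

$$
w_S=\tfrac12\left(\delta^{-1}\mathbf 1+\delta\xi_S\right). \tag{2.6}
$$

The idea is as follows. When $S$ causes the event, the vector $z$ in (2.2) is close to $-\sqrt{2\log\lambda}\,w_S$. Decreasing $\delta$ brings these vectors closer to each other, at the price of a common displacement along $\mathbf 1$. One Gaussian factor can produce that displacement for all $S$ at once.

## 3. Efficiency of the scheme

### 3.1. Reduction to a quadratic problem

Put $N=\log\lambda$. By (2.1), $A$ is covered by the sets $A_S=\{y_S+\eta y_{S^c}>\lambda-c\}$, $S\in\mathcal S$. For a given $S$, write $r_i=y_i/\lambda$ if $i\in S$ and $r_i=y_i$ otherwise.

**Lemma 1.** *For fixed $s>0$, $K\ge0$ and $0\le\beta<1$,*

$$
\int_{A_S}e^{-(s-K/\lambda)y_{[d]}}\prod_{i=1}^dr_i^{-\beta}(1+r_i)^K\,dy=O(\lambda^{k-1}e^{-s\lambda}).
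$$

*Moreover, $l=\lambda^{k-1+o(1)}e^{-\lambda}$.*

**Proof:** Since $\prod_{i\in S}(1+r_i)^K\le e^{Ky_{[d]}/\lambda}$, we may drop these factors and use the exponential rate $s'=s-2K/\lambda$. Fix the coordinates outside $S$, and set

$$
t=y_{S^c},\qquad t_0=(\lambda-c-\eta t)_+,\qquad \nu=k(1-\beta)-1>-1 .
$$

By Dirichlet's formula, integration over the coordinates in $S$ gives

$$
C\lambda^{k\beta}\int_{t_0}^\infty v^\nu e^{-s'v}\,dv\le C\lambda^{k\beta}(1+t_0)^\nu e^{-s't_0}\le C\lambda^{k-1}e^{-s\lambda}(1+t)e^{s'\eta t}.
$$

The last step uses $t_0\le\lambda\le(1+c)(1+t_0)(1+t)$. The remaining integrand is $(1+t)e^{-s'(1-\eta)t}\prod_{j\notin S}y_j^{-\beta}(1+y_j)^K$, whose integral is bounded for large $\lambda$. This proves the first claim and the upper bound on $l$.

For the lower bound, define $B_S\subset A$ by

$$
\lambda+c<y_S<\lambda+c+1,\qquad |y_i-\lambda/k|\le\lambda/N\ \ (i\in S),\qquad 1\le y_j\le1+1/N\ \ (j\notin S). \tag{3.1}
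$$

Its volume is of order $\lambda^{k-1}N^{1-d}$, and $f$ is of order $e^{-\lambda}$ on it. □

Define

$$
\omega(t)=\sqrt{(\log(1/t))_+}-\sqrt{(t-1)_+},\qquad t>0 .
$$

We have $\sqrt t\le1+|\omega(t)|$. The inequality $|\sqrt{u_+}-\sqrt{v_+}|\le\sqrt{|u-v|}$ gives

$$
0\le\omega(t)-\omega(rt)\le\sqrt{\log r}+\sqrt{(r-1)t},\qquad r\ge1. \tag{3.2}
$$

Let $\boldsymbol\omega=\boldsymbol\omega(y)$ have the components $\omega(y_i/\psi_i)$. Let $\mathcal R$ be the set of positive definite correlation matrices with $Q_{jj}\le2$ for all $j$. On $\mathcal R$, the eigenvalues of $Q$ lie in $[1/d,2d]$. The set $\mathcal R$ is therefore compact. It is also convex, since matrix inversion is convex.

**Lemma 2.** *Uniformly in $y$, $\psi$ and correlation matrices with uniformly bounded inverses,*

$$
\log\Big(g(y)\prod_iy_i\Big)=-\boldsymbol\omega^TQ\boldsymbol\omega+O(1+|\boldsymbol\omega|). \tag{3.3}
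$$

*If $M(\psi,R)<\infty$, then $R\in\mathcal R$.*

**Proof:** The normal tail asymptotics give $\Phi^{-1}(1-e^{-t})=-\sqrt2\,\omega(t)+O(1)$ uniformly in $t>0$. Also, $\log(te^{-t})=-\omega(t)^2+O(1+|\omega(t)|)$. Substitution into (2.2) proves (3.3).

Now fix $\gamma,\psi,R$ and $j$. Keep every coordinate except $y_j$ in $[\lambda+c+1,\lambda+c+2]$. These points belong to $A$ for all $y_j>0$. As $y_j\to0$, Equation (3.3) gives $g(y)=y_j^{Q_{jj}-1+o(1)}$ uniformly on them, while $f$ stays bounded away from zero. Thus $Q_{jj}>2$ implies $M=\infty$. □

Since $Q\succeq I/d$, the error in (3.3) is at most $\varepsilon\boldsymbol\omega^TQ\boldsymbol\omega+C_\varepsilon$ in absolute value, for every $\varepsilon>0$.

**Theorem 1.** *Suppose that $M(\psi,R)\le\lambda^{x+o(1)}$ along a sequence of thresholds tending to infinity, with parameters depending on the threshold. Then there are $b\in\mathbb R^d$ and a limit point $R_\infty\in\mathcal R$ of the matrices $R$ such that*

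$$
x\ge1+q(b,R_\infty).
$$

*If $\max_i\psi_i\le2\lambda$ along the sequence, we may take $b\le0$.*

**Proof:** By Lemma 2, $R\in\mathcal R$. Let $\bar{\boldsymbol\omega}_S$ be the value of $\boldsymbol\omega$ at the point with coordinates $\lambda/k$ on $S$ and $1$ elsewhere. On the set $B_S$ in (3.1), each coordinate differs from that of this point by a factor $1+O(1/N)$. By (3.2),

$$
|\boldsymbol\omega-\bar{\boldsymbol\omega}_S|=o(1+|\bar{\boldsymbol\omega}_S|)
$$

uniformly on $B_S$. Also, $\prod_iy_i$ is of order $\lambda^k$ there. Restrict the integral defining $M$ to $B_S$. For each $\varepsilon>0$, the two lemmas give

$$
M\ge\lambda^{-2(k-1)+(k-1)+k+o(1)}\exp\{(1-\varepsilon)\bar{\boldsymbol\omega}_S^TQ\bar{\boldsymbol\omega}_S\}.
$$

Hence

$$
\limsup N^{-1}\bar{\boldsymbol\omega}_S^TQ\bar{\boldsymbol\omega}_S\le x-1,\qquad S\in\mathcal S. \tag{3.4}
$$

Put $t_i=\lambda/(k\psi_i)$. Every index belongs to some $S$, so (3.4) implies $\omega(t_i)=O(\sqrt N)$. Pass to a subsequence on which $R\to R_\infty$ and $\omega(t_i)/\sqrt N\to b_i$ for all $i$. Since $t_i=O(N)$, eventually $\psi_i>1$, and

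$$
\omega(1/\psi_i)^2=\log(\lambda/k)+\log(1/t_i)=N+\omega(t_i)_+^2+O(\log N).
$$

It follows that $\omega(1/\psi_i)/\sqrt N\to a_i$. Thus $\bar{\boldsymbol\omega}_S/\sqrt N\to w_S$, and (3.4) proves the bound. If $\psi_i\le2\lambda$, then $t_i\ge1/(2k)$, so $b_i\le0$. □

An upper bound must also control the points at which some coordinates are unusually small. The next condition does this.

**Theorem 2.** *Fix $b\ge0$, a positive definite correlation matrix $R$, and $1\le p<2$. Suppose that*

$$
w^TQw\le q_0+p(|w|^2-|w_S|^2) \tag{3.5}
$$

*for all $S\in\mathcal S$ and all $w\ge w_S$ componentwise. Then $\psi_i=\lambda^{a_i^2}$ gives $M(\psi,R)\le\lambda^{1+q_0+o(1)}$.*

**Proof:** Fix $S$. Since $a_i^2-b_i^2=1$, we have $y_i/\psi_i=r_i\lambda^{-w_{S,i}^2}$. Put $\tilde r_i=\min(r_i,1)$ and

$$
\tilde\omega_i=\omega\big(\tilde r_i\lambda^{-w_{S,i}^2}\big)=\sqrt{Nw_{S,i}^2+\log(1/\tilde r_i)}.
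$$

Applying (3.5) to $\tilde{\boldsymbol\omega}/\sqrt N$ yields

$$
\tilde{\boldsymbol\omega}^TQ\tilde{\boldsymbol\omega}\le Nq_0+p\sum_i\log(1/\tilde r_i).
$$

From (3.2) and $\psi_i\ge\lambda$,

$$
|\boldsymbol\omega-\tilde{\boldsymbol\omega}|^2\le2\sum_i\log(1+r_i)+2y_{[d]}/\lambda .
$$

Take $\varepsilon>0$ so small that $\beta=(1+\varepsilon)^2p-1<1$. We have

$$
\boldsymbol\omega^TQ\boldsymbol\omega\le(1+\varepsilon)\tilde{\boldsymbol\omega}^TQ\tilde{\boldsymbol\omega}+C_\varepsilon|\boldsymbol\omega-\tilde{\boldsymbol\omega}|^2 .
$$

Combine these three bounds with (3.3) and $\prod_iy_i=\lambda^k\prod_ir_i$. For some $K$, we obtain

$$
\frac1{g(y)}\le C\lambda^{k+(1+\varepsilon)^2q_0}e^{Ky_{[d]}/\lambda}\prod_ir_i^{-\beta}(1+r_i)^K .
$$

Apply Lemma 1 with $s=2$, sum over $S$, and divide by $l^2$. This gives $M\le\lambda^{1+(1+\varepsilon)^2q_0+o(1)}$. Finally, let $\varepsilon\to0$. □

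For $R=I$ we always have $q(b,I)\ge d-k$, and (3.5) holds with $b=0$, $p=1$ and $q_0=d-k$. So the best exponent of independent twisting is $d-k+1$.

### 3.2. General jump systems

**Theorem 3.** *Under the assumptions of Section 2.1,*

$$
\max(1,\Gamma-2)\le\kappa_-\le\kappa_+\le2\Gamma+1, \tag{3.6}
$$

$$
1+\tfrac14(\Gamma-1)^2\le\kappa^\circ_-\le\kappa^\circ_+\le\Gamma^2+2. \tag{3.7}
$$

**Proof:** For the upper bounds we use (2.5). The matrix $\tilde B=[\mathbf 1,B]/\sqrt2$ has unit rows. By (2.6), $w_S=\tilde Bu_S$, where

$$
u_S=\frac1{\sqrt2}\binom{\delta^{-1}}{\delta v_S},\qquad |u_S|^2\le\frac{\delta^{-2}+\delta^2\Gamma^2}{2}.
$$

We have $R=GG^T$ with $G=[p^{-1/2}I,\,(1-1/p)^{1/2}\tilde B]$. Since $G^TR^{-1}G$ is an orthogonal projection, every $w=w_S+v$ satisfies

$$
w^TQw\le p|v|^2+\frac p{p-1}|u_S|^2 .
$$

If $v\ge0$, then $|v|^2\le|w|^2-|w_S|^2$, because $w_S\ge0$. Thus (3.5) holds with

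$$
q_0=\frac{p}{2(p-1)}(\delta^{-2}+\delta^2\Gamma^2).
$$

Let $p\uparrow2$. The choice $\delta=\Gamma^{-1/2}$ gives the upper bound in (3.6). The choice $\delta=1$, for which $\psi_i=\lambda$, gives the one in (3.7).

For the lower bounds, Theorem 1 reduces the task to bounding $q=q(b,R)\ge0$. Let $W$ have the columns $w_S$. The factorization $W=R^{1/2}(R^{-1/2}W)$ shows that $\gamma_2(W)\le\sqrt q$. Put

$$
\delta_i=a_i-b_i>0,\qquad h_i=(a_i+b_i)/\delta_i,\qquad D=\operatorname{diag}(\delta_i).
$$

Then

$$
2D^{-1}W=h\mathbf 1^T+\Xi. \tag{3.8}
$$

If $b_i\ge0$, then $h_i=\delta_i^{-2}$. If $b_i\le0$, then $\delta_i\ge1$ and $h_i=2/\delta_i-1\in(-1,1]$. In particular, when $b\le0$, the triangle inequality in (3.8) gives $\Gamma\le2\sqrt q+1$. This proves (3.7).

For general $b$, we have $h_i\ge\delta_i^{-2}-1$ in both cases. Choose $\pi,\mu$ attaining (2.4) for $\Xi$, and let $\theta^2=\sum_i\pi_i\delta_i^{-2}$. Multiply (3.8) on the left by $\operatorname{diag}(\pi)^{1/2}$ and on the right by $\operatorname{diag}(\mu)^{1/2}$. Write the resulting right side as $P_1+P_2$. The numbers $\pi_i\delta_i^{-2}/\theta^2$ form a probability vector, so (2.4) gives

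$$
\|P_1+P_2\|_*\le2\theta\gamma_2(W)\le\theta^2+q .
$$

The matrix $P_1$ has rank at most one, and its largest singular value is $(\sum_i\pi_ih_i^2)^{1/2}\ge\theta^2-1$. The matrix $P_2$ has $\|P_2\|_*=\Gamma$ and Frobenius norm one. Denote singular values in decreasing order by $s_j$. The inequality of Mirsky (1960) is the first step in

$$
\|P_1+P_2\|_*\ge\sum_j|s_j(P_1)-s_j(P_2)|\ge s_1(P_1)+\Gamma-2s_1(P_2)\ge\theta^2+\Gamma-3 .
$$

Therefore $q\ge\Gamma-3$, which proves (3.6). □

The hereditary discrepancy of $\mathcal S$ is

$$
\operatorname{herdisc}\mathcal S=\max_{V\subset[d]}\ \min_{\chi\in\{-1,1\}^V}\ \max_{S\in\mathcal S}\Big|\sum_{i\in S\cap V}\chi_i\Big| .
$$

Let $\Gamma_0$ be the $\gamma_2$ norm of the incidence matrix of $\mathcal S$, so that $|\Gamma-2\Gamma_0|\le1$. Matoušek *et al.* (2020) prove that $\Gamma_0=O(\log|\mathcal S|)\operatorname{herdisc}\mathcal S$ and $\operatorname{herdisc}\mathcal S=O(\sqrt{\log|\mathcal S|})\,\Gamma_0$. Theorem 3 thus gives, with an absolute constant $C$,

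$$
\frac{\operatorname{herdisc}\mathcal S}{C\sqrt{\log|\mathcal S|}}\le\kappa_-\le\kappa_+\le C\log|\mathcal S|\,\operatorname{herdisc}\mathcal S .
$$

They also show that the $n\times n$ triangular matrix of ones has $\gamma_2$ norm of order $\log n$. Consider moving sums of length $k$ among $d=2k$ exponential variables. The incidence matrix contains the triangular matrix of size $k$. It is also a difference of two submatrices of the triangular matrix of size $d+1$. The best exponent is therefore of order $\log d$, compared with $d/2+1$ for independent twisting.

### 3.3. Exact exponents

Put $m=1-2k/d$ and $\sigma=\sqrt{(d-1)(1-m^2)}$. For $0<\tau<1$, define

$$
\varphi(\tau)=\frac1{2\tau}\left(m+\sqrt{m^2+\frac{\sigma^2\tau}{1-\tau}}\right),
$$

and let

$$
\tau_*=\frac{2m+\sigma}{2(m+\sigma)},\qquad \tau_d=\frac{d+2+\sqrt{(d+2)^2-8}}{4d}.
$$

**Theorem 4.** *Under the assumptions of Section 2.1, let $\mathcal S$ consist of all $k$-element subsets of $[d]$. Then*

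$$
\kappa=1+\varphi(\min(\tau_*,\tau_d)),\qquad \kappa^\circ=1+\tfrac14(1+m+\sigma)^2 .
$$

*In particular, the sums in Example 1 have $\kappa=4-4/d$ for $2\le d\le6$. They have $\kappa<2+\sqrt5$ for every $d$, and $\kappa\to2+\sqrt5$ as $d\to\infty$.*

**Proof:** *Symmetrization.* We minimize $q(b,R)$ over $b$ and $R\in\mathcal R$. Relax the definition of $a$ to the convex constraints $a_i\ge\sqrt{1+(b_i)_+^2}$. The function $w^TR^{-1}w$ is jointly convex in $(w,R)$. Averaging $(a,b,R)$ over all coordinate permutations therefore does not increase the objective. We obtain common values $a,b$ and an exchangeable $R$. Division of $(a,b)$ by $\sqrt{a^2-b_+^2}\ge1$ restores equality in the constraint, again without increasing the objective. Both operations preserve the condition $b\le0$.

Write the common correlation as $(d\tau-1)/(d-1)$, with $0<\tau<1$. The eigenvalue of $R$ is $d\tau$ on $\mathbf 1$ and $d(1-\tau)/(d-1)$ on its orthogonal complement. Hence

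$$
Q_{jj}=\frac1{d^2}\left(\frac1\tau+\frac{(d-1)^2}{1-\tau}\right). \tag{3.9}
$$

This equals $1$ at $\tau=1/d$, increases from there, and equals $2$ at $\tau_d>1/2$. So $R\in\mathcal R$ forces $\tau\le\tau_d$. With $\delta=a-b$ and $\bar w=a-\delta k/d$, the objective is

$$
J=\frac{\bar w^2}{\tau}+\frac{\sigma^2\delta^2}{4(1-\tau)}\ge\left(|\bar w|+\frac{\sigma\delta}2\right)^2. \tag{3.10}
$$

We also record that $|m|\le1-2/d$ implies

$$
1+|m|\le\sigma\le(d-1)(1-|m|). \tag{3.11}
$$

*The case $b\le0$.* Here $a=1$ and $\delta\ge1$. By (3.11), $\sigma/2\ge k/d$, so (3.10) gives $J\ge(1+m+\sigma)^2/4$. Equality holds at $b=0$ and $\tau=(1+m)/(1+m+\sigma)$. This value of $\tau$ lies in $[1/d,1/2]$ by (3.11). We have found the minimum under $b\le0$, and may assume $b\ge0$ for the unrestricted minimum.

*The case $b\ge0$.* Here $0<\delta\le1$ and $\bar w=(\delta^{-1}+m\delta)/2$, so

$$
J=\frac1{4\tau}\left[\delta^{-2}+2m+\delta^2\left(m^2+\frac{\sigma^2\tau}{1-\tau}\right)\right]. \tag{3.12}
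$$

The minimum of this expression over $\delta>0$ is $\varphi(\tau)$. It is attained at $\delta^{-4}=m^2+\sigma^2\tau/(1-\tau)$. The last quantity increases with $\tau$. It equals $1$ at $1/d$ and $(m+\sigma)^2\ge1$ at $\tau_*$. Thus $\tau_*\ge1/d$, and the minimizing $\delta$ is admissible whenever $\tau\ge1/d$.

By (3.10), for all $\delta>0$ and $\tau$ the expression (3.12) is at least

$$
\tfrac14\big(\delta^{-1}+(m+\sigma)\delta\big)^2\ge m+\sigma=\varphi(\tau_*).
$$

So $\tau_*$ minimizes $\varphi$. For $v>0$, the condition $\varphi(\tau)\le v$ is equivalent to $4v^2\tau-4mv-\sigma^2/(1-\tau)\ge0$. The left side is concave in $\tau$, so the sublevel sets of $\varphi$ are intervals. Hence $\varphi$ is nonincreasing on $(0,\tau_*]$, and the minimum of $J$ is $\varphi(\min(\tau_*,\tau_d))$. Theorem 1 gives both lower bounds.

*Upper bounds.* Let $1/d\le\tau<\tau_d$ and $b\ge0$. The off-diagonal entries of $Q$ are nonpositive. For $p=Q_{jj}\in[1,2)$, the matrix $pI-Q$ therefore has nonnegative entries. It follows that $w^T(pI-Q)w\ge w_S^T(pI-Q)w_S$ whenever $w\ge w_S$. This is (3.5) with $q_0=J$. Theorem 2 gives the matching upper bounds, after letting $\tau\uparrow\tau_d$ if necessary.

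*Sums.* For $k=1$, we have $m=1-2/d$, $\sigma=2-2/d$ and $\tau_*=(2d-3)/(3d-4)\ge1/2$. Substitution into (3.9) shows that $\tau_*<\tau_d$ for $d\le6$. In these dimensions, $\kappa=1+m+\sigma=4-4/d$. For every $d$,

$$
\kappa\le1+\varphi(1/2)=1+m+\sqrt{m^2+\sigma^2}<2+\sqrt5 .
$$

The limit follows from $\tau_d\to1/2$. □

**Theorem 5.** *Consider models satisfying the assumptions of Section 2.1.*

*(i) Let $d\ge3$. The exchangeable matrix with correlation $(d-2)/(2d-2)$, together with $\psi_i=\lambda^{(\sqrt d+2+1/\sqrt d)/4}$, satisfies*

$$
\limsup\frac{\log M}{\log\lambda}\le1+\sqrt d+\frac1{(d-2)\sqrt d}
$$

*for every jump system on $[d]$. Some jump system on $[d]$ has $\kappa\ge1+\sqrt{d-1}$.*

*(ii) For every even $n\ge2$, some jump system has $\Gamma=\sqrt{n-1}$ and $\kappa=\Gamma+1$. Others have the same $\Gamma$ and $\kappa_-$ arbitrarily close to $2\Gamma+1$.*

**Proof:** (i) These parameters correspond to $\tau=1/2$ and $\delta=d^{-1/4}$. The preceding proof verifies (3.5) for every $k$-element set, with

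$$
q_0=\frac12\left[\sqrt d+2m+\frac{d-1-(d-2)m^2}{\sqrt d}\right]\le\sqrt d+\frac1{(d-2)\sqrt d}.
$$

The inequality follows by maximizing over $m$. For the lower bound, use Theorem 4 with $k=\lfloor d/2\rfloor$. Then $m\in\{0,1/d\}$, and $\kappa\ge1+m+\sigma\ge1+\sqrt{d-1}$.

(ii) First take $d=n$ and all sets of size $n/2$. Theorem 4 gives $\kappa=1+\sqrt{n-1}$. Let $\Pi=I-\mathbf 1\mathbf 1^T/n$. The factorization $\Xi=\Pi\,\Xi$ shows that $\Gamma\le\sqrt{n-1}$. The average of $\xi_S\xi_S^T$ is $n\Pi/(n-1)$, so uniform weights in (2.4) give equality.

Now replace each index by a block of $t\ge2$ indices, so that $d=nt$. This repeats the rows of $\Xi$ and leaves $\Gamma$ unchanged. Symmetrize as before, using permutations of the blocks and permutations within them. The resulting $R\in\mathcal R$ has eigenvalue $e_0$ on $\mathbf 1$, eigenvalue $e_1$ on block-constant vectors of sum zero, and eigenvalue $e_2$ on the remaining $(d-n)$-dimensional space.

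Since $2d\ge\operatorname{tr}Q\ge(d-n)/e_2$ and $\operatorname{tr}R=d$,

$$
\frac{e_0+(n-1)e_1}{d}\le1-\frac12\left(1-\frac1t\right)^2\le\frac{t+2}{2t}.
$$

With $\bar w=(a+b)/2$ and $\delta=a-b$, the Cauchy–Schwarz inequality gives

$$
q=\frac{d\bar w^2}{e_0}+\frac{d\delta^2}{4e_1}\ge\frac{2t}{t+2}\left(|\bar w|+\frac{\Gamma\delta}2\right)^2 .
$$

If $b\ge0$, then $\bar w=1/(2\delta)$ and the square is at least $\Gamma$. If $b<0$, then $\bar w=1-\delta/2$ with $\delta>1$, and the square is at least $(1+\Gamma)^2/4\ge\Gamma$. By Theorem 1, $\kappa_-\ge1+2\Gamma t/(t+2)$. Let $t\to\infty$. □

### 3.4. The fitted parameter

Replace the weighted averages in Algorithm 2 of Park *et al.* (2024) by the expectations that they estimate. The final parameters are then $\psi_i=E[Y_i\mid\boldsymbol Y\in A]$ and the matrix $E[\boldsymbol Z\boldsymbol Z^T\mid\boldsymbol Y\in A]$ rescaled to unit diagonal, where $Z_i=\Phi^{-1}(1-e^{-Y_i/\psi_i})$.

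**Theorem 6.** *For the sums in Example 1 with independent summands and $d\ge4$, these parameters give $M=\infty$ for all sufficiently large $\gamma$.*

**Proof:** Condition on $\boldsymbol Y\in A$. The index of the largest coordinate is uniform on $[d]$. Condition also on this index being $i$, and put $v=y_i-\lambda$ and $t=\sum_{j\ne i}y_j$.

Since $l\ge e^{-\lambda}$, the conditional pdf is at most $Ce^{-v-t}$. By (2.1), it is supported on $v+\eta t>-c$. It is therefore at most $Ce^{-(1-\eta)(|v|+t)/2}$. Averaging over $i$ shows that every $\psi_j$ equals $\lambda/d+O(1)$.

This density bound and (3.2) show that $Z_j+\sqrt{2N}$ is bounded in $L^2$ for $j\ne i$. The variable $Z_i$ is also bounded in $L^2$, because $Y_i\ge(\lambda-c)/d$ and $Y_i/\psi_i$ has bounded mean. Averaging over $i$ again,

$$
\frac{E[Z_j^2\mid\boldsymbol Y\in A]}{2N}\to\frac{d-1}d,\qquad \frac{E[Z_jZ_{j'}\mid\boldsymbol Y\in A]}{2N}\to\frac{d-2}d\quad(j\ne j').
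$$

The fitted correlation tends to $(d-2)/(d-1)$, which corresponds to $\tau=(d-1)/d$. By (3.9), the limit of $Q_{jj}$ exceeds $(d-1)^2/d>2$. Lemma 2 completes the proof. □

## 4. Numerical results

Table 1 evaluates the exponent $d-k+1$ and the two formulas of Theorem 4. The case $k=1$ is a heavy-tailed sum. The case $k=d/2$ is, for example, the sum of the larger half of $d$ independent standard exponential variables.

Table 1: Best exponent of $\log(1/l)$ in the relative variance

| $d$ | $k$ | Independent twisting | $\psi_i\le2\lambda$, best $R$ | Whole family |
|---|---|---|---|---|
| 3 | 1 | 3 | 2.778 | 2.667 |
| 5 | 1 | 5 | 3.560 | 3.200 |
| 10 | 1 | 10 | 4.240 | 3.628 |
| 100 | 1 | 100 | 4.920 | 4.162 |
| 10 | 5 | 6 | 5.000 | 4.000 |
| 100 | 50 | 51 | 30.975 | 10.950 |

For sums, most of the gain comes from the correlation matrix. For $k=d/2$ and large $d$, the stronger twisting is essential: it changes the order of the exponent from $d$ to $\sqrt d$. These entries are limits. The factors $\lambda^{o(1)}$ depend on $d$, and we make no claim about the gain at moderate thresholds.

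## 5. Conclusion

For events with a jump system and a nominal copula density bounded above and away from zero, a factorization norm determines the order of the best variance exponent in the family of Park *et al.* (2024). No choice of parameters gives bounded relative error. The family can nevertheless reduce the exponent to $1+\sqrt d+O(d^{-1/2})$ for every such event, and below $2+\sqrt5$ for the heavy-tailed sums of Example 1. Fitting the marginals first raises the best order from $\Gamma$ to $\Gamma^2$.

Our assumptions exclude the light-tailed model with a nominal Gaussian copula that Park *et al.* use in their experiments. They also exclude tail dependent nominal copulas. We leave open the exact exponent for a general jump system, and whether the lower bound of order $\Gamma$ persists when both parameters of each beta marginal are free.
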